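# Poisson-aGRAD: Exact Gaussian augmentation for state-space models with log-likelihoods of bounded curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for state-space models must cope with (a) long time horizons $T$; (b) large state dimensions $D$; (c) prior dynamics ranging from diffuse to deterministic. The particle methods of Corenflos and Finke (2024) approach this problem through Gaussian pseudo observations, but their step sizes shrink with $D$ and their backward sampling needs non-singular dynamics. We show that suitably chosen pseudo observations make the accept–reject mechanism unnecessary. Every likelihood factor on $\mathbb R^r$ whose logarithm has a Lipschitz gradient is an exact mixture of Gaussian likelihoods. Given curvature bounds, the mixing variables can be drawn with 13 evaluations on average. For linear-Gaussian dynamics, this yields an exact Gibbs sampler, *Poisson-aGRAD*, which calls a Kalman simulation smoother once per iteration.

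If the log-factors also have Lipschitz Hessians, we bound the spectral gap and the entropy contraction rate using only $r$, the smoothness constants, and a Poincaré or log-Sobolev constant of the posterior. For such factors which are also scalar and strongly log-concave, the bounds are uniform over $T$, $D$ and all Gaussian priors. Their dependence on $r$ and on the condition number of the likelihood is optimal, up to a constant, among factor-wise Gaussian augmentations that do not depend on the prior or the horizon. Without Lipschitz Hessians, a uniform gap can be impossible in this class, but under a log-Sobolev inequality Poisson-aGRAD still mixes in a time that is polylogarithmic in the number of factors.

## 1 Introduction

### 1.1 Feynman–Kac models with Gaussian dynamics

We study Markov chain Monte Carlo (MCMC) updates for latent states $x=x_{1:T}\in\mathbb R^{TD}$ whose joint smoothing distribution has the form

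$$\pi_T(\mathrm dx)\propto M(\mathrm dx)\exp\Big(-\sum_{j=1}^J \ell_j(H_jx)\Big). \tag{1}$$

Here $H_j\in\mathbb R^{r_j\times TD}$ with $r_j\le r$. The prior $M$ is either a Gaussian law $\mathrm N(\mu,\Sigma)$, where $\Sigma$ may be singular, or the Lebesgue measure. We assume throughout that (1) can be normalised. We call $e^{-\ell_j}$ the *factors* and $H_jx$ the *predictors*, and we let $H$ be the matrix which stacks $H_1,\dots,H_J$. Norms are Euclidean or operator norms.

**Example 1 (state-space model).** Let $x_1$ be Gaussian and $x_t\mid x_{t-1}\sim \mathrm N(F_tx_{t-1}+f_t,V_t)$, for arbitrary covariance matrices $V_t$. A general potential function $G_t(x_t)$ is a single factor, so that $J=T$ and $r=D$. If each component $x_{t,d}$ has its own conditionally independent measurement, then $J=TD$ and $r=1$. In both cases $H=I$, and the dynamics may couple all components.

We use the following assumptions, each required for all $j$.

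- **A1 (bounded curvature).** There are $a<b$, with $b\ge0$, such that $\ell_j$ is continuously differentiable and both $\ell_j-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-\ell_j$ are convex. We write $L:=b-a$.
- **A2 (Lipschitz Hessian).** There is a finite $\gamma\ge1$ such that $\nabla^2\ell_j$ exists and is $\gamma L^{3/2}$-Lipschitz.

The constant $a$ may be negative. The assumptions cover logistic, probit, Student-$t$ and skew-normal measurements, and Poisson counts with a softplus link. They also cover Gaussian measurements of any bounded function with three bounded derivatives.

### 1.2 Sampling the latent states

**'Classical' MCMC methods.** The aGRAD algorithm of Titsias and Papaspiliopoulos (2018) builds its proposal from the Gaussian prior and the likelihood gradient. Corenflos and Särkkä (2023) implement it by Kalman recursions. It accepts or rejects the whole path at once, so its step size has to shrink with $TD$. Blocked updates can avoid this under a block-wise log-concavity condition (Tong et al., 2020), but they cannot move if, say, $x_t=x_{t-1}$.

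General-purpose guarantees also depend on the total dimension $d=TD$. For well-conditioned targets, Chen et al. (2026) reach high accuracy with about $d^{1/3}$ queries, or $d^{1/5}$ under a third-derivative bound. Query counts $d^{o(1)}$ are possible at fixed accuracy (OpenAI, 2026; Guo et al., 2026). These results concern approximate samplers and do not supply an invariant kernel with a dimension-free spectral gap.

**CSMC methods.** Conditional sequential Monte Carlo (CSMC) with backward sampling mixes in $\mathrm O(\log T)$ iterations under strong mixing conditions and with enough particles (Karjalainen et al., 2023). However, it can need exponentially many particles in $D$ (Finke and Thiery, 2023).

Corenflos and Finke (2024) combine CSMC with aGRAD and related algorithms. They seek a single method which scales with $T$ and $D$ and adapts to the informativeness of the prior. They prove invariance and, for models that factorise over time, an interpolation property. Their evidence on convergence rates is numerical, and their scaling experiment uses step sizes $D^{-1/3}$. They also point out that singular dynamics rule out backward sampling.

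**Data-augmentation methods.** Some likelihoods become Gaussian once auxiliary variables are added. Examples are normal scale mixtures (Andrews and Mallows, 1974), the probit model (Albert and Chib, 1993) and the logistic model (Polson et al., 2013). Galy-Fajou et al. (2020) automate this for exponential tilts of completely monotone radial functions.

Other likelihoods are commonly replaced by approximations (Kim et al., 1998; Vono et al., 2022). Mixing bounds are known for particular augmentations (Lee and Zhang, 2024). The closest result to ours is the entropy contraction proved by Ascolani and Zanella (2025) for the probit model.

### 1.3 Contributions

We construct an exact Gaussian augmentation for every factor satisfying A1. It needs only function values, gradients and the smoothness constants. Particles are still scattered around the current path, but they serve as data for a Kalman smoother rather than as candidate states.

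- **Exact augmentation.** In Section 3, we give the construction and prove its validity (Theorem 1).
- **Uniform convergence.** In Section 4.1, we add A2 and obtain a spectral gap from a Poincaré inequality and entropy contraction from a log-Sobolev inequality (Theorem 2). If $a>0$, the gap is at least
$$\big[1+9r(b/a-1)(1+\log\gamma)\big]^{-1}$$
for every $T$, every $D$ and every Gaussian prior (Corollary 1). For $r=1$, this gives all three forms of robustness at once.
- **Rougher likelihoods.** In Section 4.2, we assume only A1 and a log-Sobolev inequality. The number of factors then enters the mixing time through $\log^2J$ (Theorem 3).
- **Optimality.** In Section 4.3, we consider all factor-wise Gaussian augmentations that do not depend on the prior or the horizon. In the worst case, none improves the above dependence on $r$ and $b/a$ by more than a constant, and A1 alone does not permit a uniform gap (Theorem 4).

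In Section 5, we treat the stochastic volatility model. It violates A1, so our guarantee there is for an approximate sampler. All proofs are in the appendix.

## 2 Existing methodology

### 2.1 aGRAD and its particle extensions

Let $G$ be the likelihood. The aGRAD algorithm draws $u\sim\mathrm N(x+\frac\delta2\nabla\log G(x),\frac\delta2I)$. It then proposes from the prior conditioned on the pseudo observation $u$, whose variance is $\frac\delta2I$. This proposal only approximates the true conditional law of $x$ given $u$.

In aGRAD, the discrepancy is corrected by one Metropolis step. In Particle-aGRAD and its twisted version, it is corrected by weighting and selecting particles at each time. We will instead choose the auxiliary variables so that there is no discrepancy.

### 2.2 Gaussian data augmentation

A *Gaussian augmentation* of $\ell\colon\mathbb R^r\to\mathbb R$ is a Markov kernel $K$ from $z\in\mathbb R^r$ to pairs $(\Omega,\eta)$, consisting of a symmetric matrix and a vector, such that

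$$K(\mathrm d\Omega,\mathrm d\eta\mid z)=\exp\big(\ell(z)+\eta^{\mathrm T}z-\tfrac12z^{\mathrm T}\Omega z\big)\,\rho(\mathrm d\Omega,\mathrm d\eta) \tag{2}$$

for a measure $\rho$ that does not depend on $z$. Integrating (2) expresses $e^{-\ell}$ as a mixture of Gaussian likelihoods. Given augmentations $K_j$ of the $\ell_j$, the usual two-block Gibbs sampler is as follows.

**Algorithm 1 (data augmentation).** Given $x$:

1. sample $(\Omega_j,\eta_j)\sim K_j(\cdot\mid H_jx)$, independently for $j=1,\dots,J$;
2. return a draw $\tilde x$ from the Gaussian law proportional to
$$M(\mathrm d\tilde x)\prod_{j=1}^J\exp\big(\eta_j^{\mathrm T}H_j\tilde x-\tfrac12\tilde x^{\mathrm T}H_j^{\mathrm T}\Omega_jH_j\tilde x\big).$$

The next result is standard (Liu et al., 1994).

**Proposition 1 (validity of data augmentation).** *Algorithm 1 defines a Markov kernel $P$ which is $\pi_T$-reversible and positive semi-definite.*

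We write $\mathrm{Gap}(P)$ for one minus the norm of $P$ on the centred functions in $L^2(\pi_T)$.

## 3 Poisson extension of aGRAD

### 3.1 Algorithm

Fix one factor and drop the index $j$. Let $S_sf(z):=\int f(u)\,\mathrm N(u;z,sI)\,\mathrm du$.

Suppose that we observe a Poisson process with intensity $\lambda(u)\mathrm N(u;z,sI)$. As a function of $z$, its likelihood is a Gaussian term times $\exp(-S_s\lambda(z))$. We can therefore cancel $e^{-\ell}$ by writing $-\ell$, up to a quadratic, as a sum of smoothed non-negative functions. We use one such function at each dyadic scale.

Set $h:=1/(Lr)$ and $h_k:=2^{-k}h$. Let $\zeta$ have density $\|\zeta\|^2\,\mathrm N(\zeta;0,I)/r$, so that its direction is uniform and $\|\zeta\|^2\sim\chi^2_{r+2}$. For $v\ne0$, define the *secant curvature*

$$c(u,v):=\frac{2\,[\ell(u+v)-\ell(u)-v^{\mathrm T}\nabla\ell(u)]}{\|v\|^2}\in[a,b].$$

Put $e(v):=\min\{L,\gamma L^{3/2}\|v\|/4\}$. If A2 is not assumed, take $\gamma=\infty$, i.e. $e\equiv L$. The mean counts and retention probabilities at the different levels are

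$$m_0:=\tfrac12,\qquad p_0(u,v):=\frac{c(u,v)-a}{L},$$

$$m_k:=3\cdot2^{-k},\qquad p_k(u,v):=\frac{e(v)+c(u,v)-c(u,\sqrt3\,v)}{2L}\qquad(k\ge1).$$

Finally, for an *anchor* $u_*\in\mathbb R^r$, define

$$\lambda_*(u):=\ell(u_*)+(u-u_*)^{\mathrm T}\nabla\ell(u_*)+\tfrac b2\|u-u_*\|^2-\ell(u)\in\big[0,\tfrac L2\|u-u_*\|^2\big]. \tag{3}$$

**Algorithm 2 (Poisson augmentation).** Given $z\in\mathbb R^r$:

1. sample $u_*\sim\mathrm N(z,hI)$;
2. sample $\mathrm{Poisson}(L\|z-u_*\|^2)$ points from $\mathrm N(z,hI)$ and $\mathrm{Poisson}(1)$ points distributed as $z+\sqrt h\,\zeta$; keep each point $u$ with probability
$$\frac{\lambda_*(u)}{L(\|z-u_*\|^2+\|u-z\|^2)}$$
and label it with the variance $h$;
3. for each level $k\ge0$, sample $\mathrm{Poisson}(m_k)$ pairs $(u,v)$, where $u\sim\mathrm N(z,h_kI)$ and $v=\sqrt{h_k}\,\zeta$ are independent; keep $u$ with probability $p_k(u,v)$ and label it with the variance $h_k$;
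4. with $u_i$ denoting the kept points and $s_i$ their labels, return $\Omega=\omega I$ and $\eta$, where
$$\omega:=b+\frac1h+\sum_i\frac1{s_i},\qquad \eta:=\Big(b+\frac1h\Big)u_*-\nabla\ell(u_*)+\sum_i\frac{u_i}{s_i}.$$

Step 3 is finite. The levels $k\ge1$ together contain $\mathrm{Poisson}(3)$ pairs, each of which belongs to level $k$ with probability $2^{-k}$.

*Poisson-aGRAD* is Algorithm 1 with Algorithm 2 used for every factor.

**Theorem 1 (validity of the Poisson augmentation).** *Assume A1, and assume A2 if $\gamma<\infty$. Then Algorithm 2 defines a Gaussian augmentation $K$ of $\ell$. For every $z$, it evaluates $\ell$ or $\nabla\ell$ at 13 points on average. If $\gamma<\infty$, then for all $z,z'$,*

$$\mathbb E[\omega\mid z]\le a+\Lambda,\qquad \mathrm{KL}\big(K(\cdot\mid z)\,\|\,K(\cdot\mid z')\big)\le\frac\Lambda2\|z-z'\|^2, \tag{4}$$

*where* $\Lambda:=9Lr(1+\log\gamma)$.

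### 3.2 Relationship with other methods

1. **aGRAD.** If no point is kept, the pseudo observation is $\eta/\omega=u_*-\nabla\ell(u_*)/(b+1/h)$. This is a noisy gradient step, as in aGRAD. The kept points replace the Metropolis correction: they hold the next state closer to the current one, but only at the factor which produced them.
2. **Poisson augmentation.** Using a thinned Poisson process to remove an exponential term is an established idea (Beskos and Roberts, 2005; Donner and Opper, 2018; Zhang and De Sa, 2019). Here, every point also contributes a Gaussian likelihood.
3. **Bias-corrected smoothing.** The difference $c(u,v)-c(u,\sqrt3v)$ comes from the smoother $2S_s-S_{2s}$. Corrections of this type are used to approximate densities by normal mixtures (Kruijer et al., 2010). Here, the correction makes very precise pseudo observations rare enough for $\omega$ to have a finite mean.

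### 3.3 Complexity

An iteration uses $13J$ factor evaluations on average, and the factors can be processed in parallel. In Example 1, Step 2 of Algorithm 1 samples the states of a linear-Gaussian model with observations $\eta_j/\omega_j$ and observation variances $1/\omega_j$. The simulation smoother of Durbin and Koopman (2002) does this in $\mathrm O(TD^3)$ operations and allows singular $V_t$.

## 4 Convergence and optimality

### 4.1 Spectral gap and entropy contraction

Let $\pi_T^H$ be the law of $Hx$ under $\pi_T$. It has a density on an affine subspace, within which the gradients below are taken. We say that $\mathrm{PI}(C)$ or $\mathrm{LSI}(C)$ holds if, respectively,

$$\mathrm{Var}_{\pi_T^H}(f)\le C\int\|\nabla f\|^2\,\mathrm d\pi_T^H\qquad\text{or}\qquad \mathrm{Ent}_{\pi_T^H}(f^2)\le2C\int\|\nabla f\|^2\,\mathrm d\pi_T^H$$

for all bounded Lipschitz $f$. The second inequality implies the first. We measure the quality of a starting point by

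$$R(x)^2:=\int\|H(x-x')\|^2\,\pi_T(\mathrm dx').$$

Under $\mathrm{PI}(C)$, we have $R(x)^2\le\|H(x-\bar x)\|^2+JrC$, where $\bar x$ is the posterior mean.

**Theorem 2 (convergence of Poisson-aGRAD).** *Assume A1 and A2. Let $P$ be the Poisson-aGRAD kernel, and put $\beta:=\Lambda C$.*

1. *If $\mathrm{PI}(C)$ holds, then $\mathrm{Gap}(P)\ge1/(1+\beta)$.*
2. *If $\mathrm{LSI}(C)$ holds, then for every law $\nu$, every $x$ and every $n\ge1$,*
$$\mathrm{KL}(\nu P\,\|\,\pi_T)\le\frac\beta{1+\beta}\,\mathrm{KL}(\nu\,\|\,\pi_T),$$
$$\mathrm{KL}\big(P^n(\cdot\mid x)\,\|\,\pi_T\big)\le\frac{\Lambda R(x)^2}2\Big(\frac\beta{1+\beta}\Big)^{n-1}.$$

By Part 1, the integrated autocorrelation time of every square-integrable function is at most $1+2\beta$. Part 2 needs no warm start. Neither part needs log-concavity.

**Corollary 1 (uniformity in the horizon, dimension and prior).** *Assume A1. Let $\sigma^2:=\|H\Sigma H^{\mathrm T}\|>0$, with $\sigma^2:=\infty$ if $M$ is the Lebesgue measure. If $a+\sigma^{-2}>0$, then $\mathrm{LSI}(C)$ holds with $C=1/(a+\sigma^{-2})$. If A2 also holds, both parts of Theorem 2 apply with*

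$$\beta=\frac{9r(b-a)(1+\log\gamma)}{a+\sigma^{-2}}. \tag{5}$$

For highly informative priors, $\beta=\mathrm O(\sigma^2)$, so the spectral gap tends to one uniformly in $T$ and $D$. If $a>0$, then $\beta$ stays bounded however diffuse the prior is. The prior may even be diffuse in some directions and deterministic in others.

In particular, take Example 1 with $r=1$ and fixed $a>0$, $b$ and $\gamma$. Then $\mathrm O(\log(TD/\varepsilon))$ smoother calls give accuracy $\varepsilon$ from any point whose distance to $\bar x$ is polynomial in $TD$.

**Remark 1 (other models).** Non-Gaussian dynamics can be placed in the factors. Let $\pi_T(x)\propto\prod_tQ_t(x_{t-1:t})$, where each $-\log Q_t$ satisfies A1 and A2. Take $M$ to be the Lebesgue measure, so that $r=2D$ and $\|H\|^2\le2$. If $\pi_T$ itself has Poincaré constant $C$, the gap is at least $[1+36LD(1+\log\gamma)C]^{-1}$.

Nor is the time ordering needed. Corollary 1 covers regression models with any design matrix. It also covers uniformly convex gradient fields on any finite connected graph with a pinned vertex.

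### 4.2 Likelihoods without a Lipschitz Hessian

Under A1 alone, the kernel remains exact but $\omega$ may have an infinite mean. The mixing time is nevertheless polylogarithmic in $J$. We use the convention $\|\nu-\nu'\|_{\mathrm{TV}}=\sup_A|\nu(A)-\nu'(A)|$.

**Theorem 3 (mixing under bounded curvature).** *Assume A1 and $\mathrm{LSI}(C)$, and run Poisson-aGRAD with $\gamma=\infty$. There is an absolute constant $C_0$ such that, for every $x$ and $\varepsilon\in(0,1)$, we have $\|P^n(\cdot\mid x)-\pi_T\|_{\mathrm{TV}}\le\varepsilon$ whenever*

$$n\ge C_0\,(1+LrC)\,\log^2\frac{3J(1+LrC)(1+LrR(x)^2)}{\varepsilon}.$$

### 4.3 Optimality among Gaussian augmentations

Let $K$ be any Gaussian augmentation of $\ell\colon\mathbb R^r\to\mathbb R$. It may use full precision matrices and may be arbitrarily expensive to sample. Consider Example 1 with $D=r$ and $G_t=e^{-\ell}$, and run Algorithm 1 with $K$ at every time step. Let $\mathrm{Gap}_*(K)$ be the infimum of the spectral gap over all $T$ and all linear-Gaussian dynamics, including singular ones.

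**Theorem 4 (optimality).**

1. *There is an absolute constant $C_1$ with the following property. For every $r\ge1$ and $0<a<b$, there exists $\ell$ satisfying A1 and A2 with $\gamma=1$ such that every Gaussian augmentation $K$ of $\ell$ has*
$$\mathrm{Gap}_*(K)\le\frac{C_1}{1+r(b/a-1)}.$$
2. *There exists $\ell\colon\mathbb R\to\mathbb R$ satisfying A1 with $a=\frac12$ and $b=\frac32$ such that every Gaussian augmentation $K$ of $\ell$ has $\mathrm{Gap}_*(K)=0$.*

By (5), Algorithm 2 achieves $\mathrm{Gap}_*(K)\ge[1+9r(b/a-1)]^{-1}$ on the whole class in Part 1. The best achievable worst-case gap is therefore determined up to an absolute constant. Part 2 shows that A2 cannot simply be deleted from Theorem 2.

## 5 Multivariate stochastic volatility model

The benchmark of Corenflos and Finke (2024) has conditionally independent measurements $y_{t,d}\sim\mathrm N(0,e^{x_{t,d}})$. Put $\tilde y_{t,d}:=\log(y_{t,d}^2/2)$ and $f(w):=e^w-w/2$. Up to a constant, $\ell_{t,d}(z)=f(\tilde y_{t,d}-z)$.

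This factor has no Gaussian augmentation, because restricting $\rho$ in (2) to a bounded set shows that $\ell$ can grow at most quadratically. We therefore use a modification $f_L$. It equals $f$ on $(-\infty,\log L]$ and continues as the second-order Taylor polynomial of $f$ at $\log L$.

**Proposition 2 (stochastic volatility).** *Let the data be drawn from this model with $x\sim\mathrm N(\mu,\Sigma)$. For $\varepsilon\in(0,1)$, put $L:=\log(8TD/\varepsilon)$ and $\beta:=9L\|\Sigma\|$. Let $\tilde P$ be the Poisson-aGRAD kernel with $f_L$ in place of $f$ and $(a,b,\gamma)=(0,L,1)$. Then, on average over the data,*

$$\mathbb E\,\|\tilde P^n(\cdot\mid\mu)-\pi_T\|_{\mathrm{TV}}\le\varepsilon\qquad\text{for all }n\ge1+(1+\beta)\log\frac{(1+\beta)TD}{\varepsilon^2}.$$

For stationary autoregressive dynamics, $\|\Sigma\|$ is bounded in $T$. With the equicorrelated innovations of that benchmark, it grows linearly in $D$, and so does this bound.

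## 6 Conclusion

### 6.1 Summary

A Poisson cloud of pseudo observations turns any log-likelihood factor of bounded curvature into a Gaussian one, exactly and at constant expected evaluation cost. For scalar, strongly log-concave factors satisfying A2, the resulting sampler has a spectral gap that is uniform in the horizon, the state dimension and the Gaussian prior. Its worst-case dependence on $r$ and $b/a$ is optimal within the class of Section 4.3.

### 6.2 Limitations

The algorithm needs valid values of $a$ and $b$, and of $\gamma$ for Theorem 2. Assumption A1 excludes exponential links and, in general, non-linear dynamics with additive Gaussian noise.

The pseudo-observation variances change at every iteration, so the Kalman gains cannot be pre-computed. Thus the convergence rate can be free of $D$, but the arithmetic cost per iteration is cubic in $D$ for dense dynamics.

Theorem 4 does not restrict samplers that use Metropolis corrections or particle selection. We prove no rates for the algorithms of Corenflos and Finke (2024) themselves, and we report no numerical comparison.

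### 6.3 Extensions

- The proof of Theorem 2 does not use the Gaussian form of $M$. It applies whenever Step 2 of Algorithm 1 can be carried out and $\pi_T^H$ has a density on an affine subspace.
- Given the auxiliary variables, static parameters of the dynamics can be updated with the states integrated out. We have not analysed this joint chain.
- It remains open whether local accept–reject steps can give an exact kernel with a horizon-free gap for exponential links, uniformly over stiff dynamics.

## A Proof of Proposition 1 and Theorem 1

### A.1 Data augmentation

**Proof (of Proposition 1).** Write $\vartheta=(\Omega_j,\eta_j)_{j\le J}$. Draw $x\sim\pi_T$ and then $\vartheta$ as in Step 1. By (2), the terms $e^{\pm\ell_j}$ cancel, so the joint law is proportional to

$$M(\mathrm dx)\prod_j\exp\big(\eta_j^{\mathrm T}H_jx-\tfrac12x^{\mathrm T}H_j^{\mathrm T}\Omega_jH_jx\big)\rho_j(\mathrm d\Omega_j,\mathrm d\eta_j).$$

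By Tonelli's theorem, the law in Step 2 is proper for $\bigotimes_j\rho_j$-almost every $\vartheta$. It is hence proper almost surely from every starting point.

The two steps sample the two conditionals of this joint law. Thus $P=\mathcal K\mathcal K^*$, where $\mathcal K\varphi(x):=\mathbb E[\varphi(\vartheta)\mid x]$. ∎

### A.2 A telescoping identity

Define $\ell^{[k]}:=(2S_{h_k}-S_{2h_k})\ell$ and $\ell^{[\infty]}:=\ell$, as well as

$$\lambda_k(u):=m_k\,\mathbb E\,p_k(u,\sqrt{h_k}\,\zeta).$$

By A1, $\ell$ grows at most quadratically, so all Gaussian integrals below are finite.

**Lemma 1.** *Under the assumptions of Theorem 1:*

1. *$0\le p_0\le1$, and $0\le p_k(u,v)\le e(v)/L\le1$ for $k\ge1$;*
2. *$\sup|\ell^{[k]}-\ell|\le2^{-k}$;*
3. *for every $q\in\mathbb N\cup\{\infty\}$, we have $\sum_{k=0}^qS_{h_k}\lambda_k=S_h\ell-\ell^{[q]}+\mathrm{const}$.*

**Proof.** Since $c\in[a,b]$, we have $p_0\in[0,1]$ and $|c(u,v)-c(u,\sqrt3v)|\le L$. Under A2, with $\hat v:=v/\|v\|$,

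$$c(u,v)=2\int_0^1(1-\tau)\,\hat v^{\mathrm T}\nabla^2\ell(u+\tau v)\,\hat v\,\mathrm d\tau.$$

The same difference is therefore at most $\frac{\sqrt3-1}3\gamma L^{3/2}\|v\|\le\gamma L^{3/2}\|v\|/4$. This proves Part 1.

Let $\xi\sim\mathrm N(0,I)$. The linear term in $c$ has mean zero, so

$$S_s\ell(u)-\ell(u)=\frac s2\,\mathbb E\big[\|\xi\|^2c(u,\sqrt s\,\xi)\big]=\frac{sr}2\,\mathbb E\,c(u,\sqrt s\,\zeta). \tag{6}$$

With $s=h_k$, this gives $\ell^{[k]}(u)-\ell(u)=sr\,\mathbb E[c(u,\sqrt s\zeta)-c(u,\sqrt{2s}\zeta)]$. Part 2 follows because $Lrh_k=2^{-k}$.

Since $hr=1/L$, (6) gives $\lambda_0=S_h\ell-\ell-a/(2L)$. Hence

$$S_h\lambda_0=S_{2h}\ell-S_h\ell-\frac a{2L}=S_h\ell-\ell^{[0]}-\frac a{2L}.$$

For $k\ge1$ and $s=h_k$, we have $m_k/(2L)=3sr/2$. By (6),

$$\lambda_k=3(S_s\ell-\ell)-(S_{3s}\ell-\ell)+d_k,\qquad d_k:=\tfrac{3sr}2\,\mathbb E\,e(\sqrt s\zeta)\in[0,\tfrac32\,2^{-k}].$$

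Therefore

$$S_s\lambda_k=(3S_{2s}-2S_s-S_{4s})\ell+d_k=\ell^{[k-1]}-\ell^{[k]}+d_k.$$

Summing proves Part 3 for finite $q$. The case $q=\infty$ follows from Part 2 and $\sum_kd_k<\infty$. ∎

### A.3 Exactness and the divergence bound

Let $K^{[q]}$ be the kernel of Algorithm 2 when the levels $k>q$ are omitted, so that $K^{[\infty]}=K$.

**Lemma 2.** *For every $q\in\mathbb N\cup\{\infty\}$, the kernel $K^{[q]}$ is a Gaussian augmentation of $\ell^{[q]}$.*

**Proof.** Because $Lhr=1$, the candidates in Step 2 form a Poisson process with intensity

$$L(\|z-u_*\|^2+\|u-z\|^2)\,\mathrm N(u;z,hI).$$

By (3), this dominates $\lambda_*(u)\mathrm N(u;z,hI)$. Given $u_*$, the kept points therefore form independent Poisson processes with intensities $\lambda_*(u)\mathrm N(u;z,hI)$ and $\lambda_k(u)\mathrm N(u;z,h_kI)$, for $k\le q$.

By (3) and Lemma 1, their total mass is

$$S_h\lambda_*(z)+\sum_{k=0}^qS_{h_k}\lambda_k(z)=\frac b2\|z-u_*\|^2+z^{\mathrm T}\nabla\ell(u_*)-\ell^{[q]}(z)+(\text{terms free of }z).$$

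A finite Poisson process with intensity $\lambda$ relative to a measure $\nu$ has density $e^{-\int\lambda\,\mathrm d\nu}\prod_i\lambda(u_i)$ relative to $\sum_n\nu^{\otimes n}/n!$. Up to factors free of $z$, the joint density of the anchor and the kept points is thus

$$\exp\Big(\ell^{[q]}(z)-\frac b2\|z-u_*\|^2-z^{\mathrm T}\nabla\ell(u_*)\Big)\,\mathrm N(u_*;z,hI)\prod_i\mathrm N(u_i;z,s_iI).$$

As a function of $z$, this is proportional to $\exp(\ell^{[q]}(z)+\eta^{\mathrm T}z-\frac\omega2\|z\|^2)$. Taking the image under the map to $(\omega,\eta)$ gives (2). ∎

**Lemma 3.** *Let $c^{[q]}$ be the secant curvature of $\ell^{[q]}$. If $\mathbb E[\omega\mid z]<\infty$ under $K^{[q]}$, then for all $w\ne0$,*

$$\mathrm{KL}\big(K^{[q]}(\cdot\mid z)\,\|\,K^{[q]}(\cdot\mid z+w)\big)=\tfrac12\big(\mathbb E[\omega\mid z]-c^{[q]}(z,w)\big)\|w\|^2.$$

**Proof.** The vector

$$\eta-\omega z=(b+1/h)(u_*-z)-\nabla\ell(u_*)+\sum_i(u_i-z)/s_i$$

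is integrable. Indeed, Steps 1 and 2 contribute finite Gaussian moments. Level $k$ contributes at most $m_k\sqrt{r/h_k}$ in mean norm, which is summable.

By Lemma 2, the divergence equals

$$\ell^{[q]}(z)-\ell^{[q]}(z+w)-w^{\mathrm T}\mathbb E[\eta-\omega z\mid z]+\tfrac12\mathbb E[\omega\mid z]\,\|w\|^2.$$

This function of $w$ is differentiable, non-negative and zero at $w=0$. Its gradient at zero must vanish, so $\mathbb E[\eta-\omega z\mid z]=-\nabla\ell^{[q]}(z)$. Substituting gives the claim. ∎

**Proof (of Theorem 1).** Exactness is Lemma 2 with $q=\infty$.

The anchor needs one evaluation. Step 2 has two candidates on average, each needing one evaluation. Level 0 has $\frac12$ pairs on average, each needing two. The other levels have three pairs on average, each needing three. The total is $1+2+1+9=13$.

By (3), the mean number of points kept in Step 2 is at most $\frac L2\cdot2hr=1$. Since $1/h=Lr$ and $m_k/h_k=3Lr$ for $k\ge1$, under $K^{[q]}$ we have

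$$\mathbb E[\omega\mid z]\le b+\frac52Lr+3Lr\sum_{k=1}^q\frac{\mathbb E\,e(\sqrt{h_k}\zeta)}L. \tag{7}$$

Now let $\gamma<\infty$. As $\mathbb E\|\zeta\|\le\sqrt{r+2}\le\sqrt{3r}$, the sum in (7) is at most

$$\int_0^\infty\min\Big\{1,\frac{\sqrt3}4\gamma\,2^{-\tau/2}\Big\}\,\mathrm d\tau\le\frac2{\log2}\Big(\log\gamma+\frac{\sqrt3}4\Big),$$

where we split the integral at $2^{\tau/2}=\gamma$. Consequently,

$$\mathbb E[\omega\mid z]-a\le L+Lr\,(6.25+8.66\log\gamma)\le\Lambda.$$

Lemma 3 and $c\ge a$ give the second bound in (4). ∎

## B Proof of Theorems 2 and 3 and Corollary 1

### B.1 Preliminaries

We use the following known facts. In F2–F4, $\varpi$ is a law with a density on a Euclidean space, and log-Sobolev constants are normalised as in Section 4.1.

- **F1 (Donsker–Varadhan).** $\mathrm{KL}(\nu\|\nu')=\sup_\varphi\{\nu(\varphi)-\log\nu'(e^\varphi)\}$, where the supremum is over bounded measurable $\varphi$.
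- **F2 (Bobkov et al., 2001, Theorem 2.1).** Let $\varpi$ have log-Sobolev constant $C$, let $f$ be bounded and measurable, and put $Q_sf(z):=\inf_{z'}\{f(z')+\|z-z'\|^2/(2s)\}$. Then $\|e^{Q_sf}\|_{L^{1+s/C}(\varpi)}\le\|e^f\|_{L^1(\varpi)}$.
- **F3 (Bakry–Émery).** If the negative log-density of $\varpi$ is $\alpha$-strongly convex, then $\varpi$ has log-Sobolev constant at most $1/\alpha$.
- **F4 (Holley–Stroock).** Multiplying the density by $e^\psi$ and renormalising increases the log-Sobolev constant by a factor of at most $e^{\sup\psi-\inf\psi}$.

For F3 and F4, see Bakry et al. (2014, Chapter 5).

Inequality (8) below is a log-Harnack inequality. Its use for gradient bounds is known (Arnaudon et al., 2014). For purely Gaussian kernels, the contraction factor $\beta/(1+\beta)$ appears in the analysis of the proximal sampler by Chen et al. (2022).

### B.2 Proofs

**Proof (of Theorem 2).** We use only that the $K_j$ are Gaussian augmentations satisfying the divergence bound in (4). Let $\mathbf K:=\bigotimes_jK_j$, viewed as a kernel from $z=Hx$ to $\vartheta$. Divergences add over independent components, so

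$$\mathrm{KL}\big(\mathbf K(\cdot\mid z)\,\|\,\mathbf K(\cdot\mid z')\big)\le\frac\Lambda2\|z-z'\|^2.$$

By F1, every bounded $\varphi$ satisfies

$$\mathbf K\varphi(z)\le\log\mathbf Ke^\varphi(z')+\frac\Lambda2\|z-z'\|^2. \tag{8}$$

*Part 1.* By Pinsker's inequality, $F:=\mathbf K\varphi$ is Lipschitz. Restrict $F$ to the support of $\pi_T^H$ and let $z$ be a point of differentiability. Apply (8) to $s\varphi$ at the points $z+s\nabla F(z)/\Lambda$ and $z$. Expanding as $s\to0$ gives

$$sF(z)+\frac{s^2}\Lambda\|\nabla F(z)\|^2\le sF(z)+\frac{s^2}2\mathrm{Var}(\varphi\mid z)+\frac{s^2}{2\Lambda}\|\nabla F(z)\|^2+o(s^2).$$

Hence $\|\nabla F(z)\|^2\le\Lambda\,\mathrm{Var}(\varphi\mid z)$ almost everywhere. By $\mathrm{PI}(C)$ and the law of total variance,

$$\mathrm{Var}(F)\le\beta\,\mathbb E\,\mathrm{Var}(\varphi\mid z)=\beta\,[\mathrm{Var}(\varphi)-\mathrm{Var}(F)].$$

Bounded functions are dense in $L^2$, so $\|\mathcal K\|^2\le\beta/(1+\beta)$ on centred functions. Since $P=\mathcal K\mathcal K^*$, Part 1 follows.

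*Part 2.* Inequality (8) says that $\mathbf K\varphi\le Q_{1/\Lambda}(\log\mathbf Ke^\varphi)$ on the support of $\pi_T^H$. With $p:=1+1/\beta$, F2 gives

$$\log\pi_T^H(e^{p\mathbf K\varphi})\le p\log\pi_T^H\mathbf K(e^\varphi).$$

Let $\nu^H$ be the image of $\nu$ under $H$. By F1,

$$p\,\nu^H\mathbf K(\varphi)\le\mathrm{KL}(\nu^H\|\pi_T^H)+p\log\pi_T^H\mathbf K(e^\varphi).$$

Rearranging and taking the supremum over $\varphi$ gives the middle inequality in

$$\mathrm{KL}(\nu P\|\pi_T)\le\mathrm{KL}(\nu^H\mathbf K\|\pi_T^H\mathbf K)\le\frac1p\mathrm{KL}(\nu^H\|\pi_T^H)\le\frac1p\mathrm{KL}(\nu\|\pi_T).$$

The outer inequalities are data processing. Finally, data processing and convexity give

$$\mathrm{KL}\big(P(\cdot\mid x)\|\pi_T\big)\le\int\mathrm{KL}\big(\mathbf K(\cdot\mid Hx)\|\mathbf K(\cdot\mid z')\big)\,\pi_T^H(\mathrm dz')\le\frac\Lambda2R(x)^2.$$

Applying the contraction $n-1$ times completes the proof. ∎

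**Proof (of Corollary 1).** For Gaussian $M$, the law $\pi_T^H$ is proportional to $\mathrm N(\mathrm dz;H\mu,H\Sigma H^{\mathrm T})\exp(-\sum_j\ell_j(z_j))$. On its support, the Gaussian term has precision at least $\sigma^{-2}$. For the Lebesgue measure, that term is replaced by a constant on the range of $H$. In both cases, the negative log-density is $(a+\sigma^{-2})$-strongly convex, so F3 applies. ∎

**Proof (of Theorem 3).** Fix an integer $q$ such that $\theta:=J2^{-q}\le\frac14$. Let $\tilde\pi_T$ be (1) with $\ell_j^{[q]}$ in place of $\ell_j$. Let $\tilde P$ be the kernel of Algorithm 1 with the augmentations $K_j^{[q]}$. By Lemma 2, it targets $\tilde\pi_T$.

By Lemma 1, the exponent in (1) changes by at most $\theta$. This has three consequences:

- $\|\tilde\pi_T-\pi_T\|_{\mathrm{TV}}\le1-e^{-2\theta}\le2\theta$;
- by F4, $\tilde\pi_T$ satisfies $\mathrm{LSI}(2C)$, because $e^{2\theta}\le2$;
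- $R(x)^2$ at most doubles.

Gaussian smoothing preserves the bounds in A1, so $c^{[q]}\ge2a-b$. By (7) and Lemma 3, $K_j^{[q]}$ satisfies the divergence bound in (4) with constant

$$2L+Lr(\tfrac52+3q)\le8qLr.$$

The proof of Theorem 2 therefore applies to $\tilde P$, with $\beta$ replaced by $16qLrC$.

Run the chains $P$ and $\tilde P$ from $x$ with the same random numbers. They agree until a candidate of level above $q$ appears. In each iteration, this has probability at most $J\sum_{k>q}m_k=3\theta$. Combining these bounds with Pinsker's inequality gives

$$\|P^n(\cdot\mid x)-\pi_T\|_{\mathrm{TV}}\le5nJ2^{-q}+2\sqrt{qLr}\,R(x)\exp\Big(-\frac{n-1}{2+32qLrC}\Big).$$

Let $B>1$ be the logarithm appearing in the theorem. Choose

$$n=1+\lceil q(2+32qLrC)\rceil\le36q^2(1+LrC).$$

The right-hand side is then at most $\varepsilon e^B(60q^22^{-q}+\sqrt q\,e^{-q})$. Take $q=\lceil C'B\rceil$ for a sufficiently large absolute constant $C'$. Then this bound is at most $\varepsilon$, and $\theta\le\frac14$ holds.

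The distance to $\pi_T$ is non-increasing in $n$, which proves the claim. ∎

## C Proof of Theorem 4

### C.1 Large precisions force a small gap

The first lemma is a version of the missing-information bound of Liu et al. (1994).

**Lemma 4.** *Let $\ell$ satisfy A1 with $a>0$, and let $K$ be a Gaussian augmentation of $\ell$. Then $\Omega\succ0$ almost surely. If $\mathbb E[\operatorname{tr}\Omega\mid z_*]>w>0$ for some $z_*$, then*

$$\mathrm{Gap}_*(K)\le2r\bar c/w,$$

*where $\bar c:=\|\nabla^2\ell(z_*)\|$ if $\ell$ is twice continuously differentiable, and $\bar c:=b$ otherwise.*

**Proof.** The function $e^{-\ell}$ is integrable. By (2) and Tonelli's theorem, so is $\exp(\eta^{\mathrm T}z-\frac12z^{\mathrm T}\Omega z)$ for $\rho$-almost every $(\Omega,\eta)$. This forces $\Omega\succ0$.

Put $W(z):=\mathbb E[\Omega\,\mathbb I\{\|\Omega\|\le B\}\mid z]$, with $B$ so large that $W_*:=W(z_*)$ has trace above $w$. Then $W_*\succ0$, and $W$ is continuous by Scheffé's lemma. Let $v$ be a unit eigenvector for the largest eigenvalue of $W_*$, so that $v^{\mathrm T}W_*^{-1}v\le r/w$.

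Take the dynamics $x_1\sim\mathrm N(z_*+T\nabla\ell(z_*),I)$ and $x_t=x_{t-1}$. The posterior of $x_1$ is proportional to $e^{-U}$, where $U$ is minimised at $z_*$ and $\nabla^2U=I+T\nabla^2\ell$ almost everywhere. By A1, its mass outside any fixed neighbourhood of $z_*$ decays exponentially in $T$.

Let $f:=v^{\mathrm T}x_1$. Integration by parts gives

$$\mathbb E[(f-\mathbb Ef)\,\partial_vU]=1,\qquad\mathbb E[(\partial_vU)^2]=\mathbb E[\partial_v^2U].$$

By the Cauchy–Schwarz inequality, $\mathrm{Var}(f)\ge1/\mathbb E[\partial_v^2U]$. Hence $\liminf_TT\,\mathrm{Var}(f)\ge1/\bar c$.

On the other hand,

$$\mathrm{Var}(f\mid\vartheta)=v^{\mathrm T}\Big(I+\sum_{t=1}^T\Omega_t\Big)^{-1}v\le1.$$

Near $z_*$, we have $W(z)\succeq\frac34W_*$. Given $x_1$, the truncated matrices $\Omega_t\mathbb I\{\|\Omega_t\|\le B\}$ are independent and bounded, with mean $W(x_1)$. Hoeffding's inequality for their entries shows that $\sum_t\Omega_t\succeq\frac T2W_*$ outside an event of exponentially small probability. Therefore

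$$\limsup_TT\,\mathbb E\,\mathrm{Var}(f\mid\vartheta)\le2r/w.$$

Since $P=\mathcal K\mathcal K^*$, the gap is at most $\mathbb E\,\mathrm{Var}(f\mid\vartheta)/\mathrm{Var}(f)$. Letting $T\to\infty$ proves the claim. ∎

### C.2 Proof of Part 1

We give the factor a dip at every point of a shifted lattice. The next lemma shows that a Gaussian can avoid these dips only if its precision has a large trace. Its second-moment argument is due to Banaszczyk (1993).

**Lemma 5.** *Let $\Gamma\subset\mathbb R^r$ be a lattice whose dual lattice has minimum distance $\lambda$. For $\Omega\succ0$, put*

$$\Theta(z):=\sum_{k\in\Gamma}\exp\big(-\tfrac12(z+k)^{\mathrm T}\Omega(z+k)\big).$$

*Then, for all $z,z'$,*

$$\Theta(z)\le\Theta(0),\qquad\Theta(z')\ge\Big(1-\frac{\operatorname{tr}\Omega}{2\pi^2\lambda^2}\Big)\Theta(z).$$

**Proof.** Poisson summation gives $\Theta(z)/\Theta(0)=\mathbb E\cos(2\pi\xi^{\mathrm T}z)$. Here $\xi$ is a random dual vector with probabilities proportional to $\exp(-2\pi^2\xi^{\mathrm T}\Omega^{-1}\xi)$. Hence

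$$1-2\,\mathbb P(\xi\ne0)\le\Theta(z)/\Theta(0)\le1.$$

Differentiating the series that defines $\Theta$ shows that $-\Delta\Theta(0)\le\operatorname{tr}(\Omega)\,\Theta(0)$. Thus $4\pi^2\,\mathbb E\|\xi\|^2\le\operatorname{tr}\Omega$, and so $\mathbb P(\xi\ne0)\le\operatorname{tr}\Omega/(4\pi^2\lambda^2)$.

Both claims follow. The second is trivial when its bracket is negative. ∎

**Proof (of Part 1 of Theorem 4).** Rescaling $z$ preserves $b/a$, $\gamma$ and $\mathrm{Gap}_*$. We may therefore assume that $b=a+2$.

*The lattice.* By the Conway–Thompson theorem (Milnor and Husemoller, 1973, Chapter II, Theorem 9.5), there is an absolute $c_0>0$ such that every $\mathbb R^r$ contains a self-dual lattice with squared minimum distance at least $c_0r$. Rescale it to a lattice $\Gamma$ with minimum distance 18. Its dual then has $\lambda\ge c_0r/18$.

Let $v$ be half of a shortest vector of $\Gamma$. For $k\in\Gamma$, the vector $2(k+v)$ is a non-zero element of $\Gamma$. Hence $\Gamma$ and $\Gamma+v$ are at distance at least 9.

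*The factor.* Let $\phi(z):=\frac16(1-\|z\|^2)_+^3$. For $\tau:=\|z\|^2\le1$,

$$\nabla^2\phi(z)=-(1-\tau)^2I+4(1-\tau)zz^{\mathrm T}.$$

The eigenvalues $-(1-\tau)^2$ and $(1-\tau)(5\tau-1)$ lie in $[-1,1]$. The Hessian vanishes on the unit sphere, and its directional derivatives have norm at most $12(1-\tau)\sqrt\tau+8\tau^{3/2}\le8$. It is therefore 8-Lipschitz. Define

$$\ell(z):=\frac{a+1}2\|z\|^2+\sum_{k\in\Gamma}\Big[9\,\phi\Big(\frac{z-k}3\Big)+36\,\phi\Big(\frac{z-k-v}6\Big)\Big].$$

The bumps live on disjoint open balls, so A1 holds. The Hessian of $\ell$ has Lipschitz constant at most $8/3\le2^{3/2}$, so A2 holds with $\gamma=1$. Moreover, $\nabla^2\ell=aI$ on $\Gamma$.

The sum of the bumps equals $\frac32$ on $\Gamma$ and 6 on $\Gamma+v$. The first claim of Lemma 5, with $\Omega=(a+1)I$, then gives

$$Z_v:=\sum_{k\in\Gamma}e^{-\ell(k+v)}\le e^{-9/2}Z_0,\qquad Z_0:=\sum_{k\in\Gamma}e^{-\ell(k)}.$$

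*An arbitrary augmentation.* For $\Omega\succ0$, the function $A(z):=\exp(\eta^{\mathrm T}z-\frac12z^{\mathrm T}\Omega z)$ is a multiple of a translated Gaussian. By Lemma 5,

$$\sum_{k\in\Gamma}A(k)\le\sum_{k\in\Gamma}A(k+v)+\frac{\operatorname{tr}\Omega}{2\pi^2\lambda^2}\sum_{k\in\Gamma}A(k).$$

Integrating against $\rho$ and using (2) yields

$$Z_0\le Z_v+\frac1{2\pi^2\lambda^2}\sum_{k\in\Gamma}e^{-\ell(k)}\,\mathbb E[\operatorname{tr}\Omega\mid k].$$

Since $2\pi^2(1-e^{-9/2})>1$, some $z_*\in\Gamma$ has $\mathbb E[\operatorname{tr}\Omega\mid z_*]>\lambda^2$. Lemma 4, with $\bar c=a$, gives

$$\mathrm{Gap}_*(K)\le\frac{2ra}{\lambda^2}\le\frac{648\,a}{c_0^2\,r}=\frac{1296}{c_0^2\,r(b/a-1)}.$$

Together with $\mathrm{Gap}_*(K)\le1$, this proves the claim with $C_1=1+1296/c_0^2$. ∎

### C.3 Proof of Part 2

**Proof (of Part 2 of Theorem 4).** We use the classical complex Riesz products

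$$\psi_n(z):=\operatorname{Im}\prod_{k=1}^n\Big(1+\frac{\mathrm i}k\cos(4^kz)\Big),\qquad|\psi_n|\le\prod_{k\ge1}(1+k^{-2})^{1/2}\le2.$$

Their frequencies have unique representations $m=\sum_k\epsilon_k4^k$ with $\epsilon_k\in\{-1,0,1\}$. Call the largest $k$ with $\epsilon_k\ne0$ the *order* of $m$. The Fourier coefficient $\alpha_m$ of $\psi_n$ does not depend on $n$ once $n$ reaches that order. We have $\alpha_0=0$ and $\alpha_{4^k}=1/(2k)$, and $|\alpha_m|\le1/(2k)$ for $m$ of order $k$.

Let $\Psi(z):=-\sum_{m\ne0}\alpha_mm^{-2}e^{\mathrm imz}$. This real periodic function is the uniform limit of functions with second derivatives $\psi_n$. It is therefore differentiable, with a 2-Lipschitz derivative. For small $\varepsilon>0$, the function

$$\ell(z):=z^2/2-\log(1+\varepsilon\Psi(z))$$

satisfies A1 with $a=\frac12$ and $b=\frac32$.

The Fourier transform of $g:=e^{-\ell}$ is

$$\hat g(\xi)=\sqrt{2\pi}\,\Big[e^{-\xi^2/2}-\varepsilon\sum_{m\ne0}\alpha_mm^{-2}e^{-(\xi-m)^2/2}\Big].$$

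At $\xi=4^k$, the terms of the sum fall into three groups.

- The term $m=4^k$ equals $16^{-k}/(2k)$.
- The other positive frequencies of order $k$ are multiples of 4 and exceed $\frac234^k$. Together, they contribute at most $\frac92\sum_{n\ge1}e^{-8n^2}<\frac1{100}$ times that term.
- All remaining frequencies are at distance at least $\frac234^k$ from $\xi$. Their total contribution is $o(16^{-k}/k)$.

Hence $16^k|\hat g(4^k)|$ is at least a positive constant times $1/k$ for large $k$, and

$$\sum_{k\ge1}16^k|\hat g(4^k)|=\infty.$$

Now take any Gaussian augmentation of $\ell$, with scalar precision $\Omega>0$. The Fourier transform of a mixture component has modulus $e^{-\xi^2/(2\Omega)}$ times the integral of that component. Therefore

$$|\hat g(\xi)|\le\int g(z)\,\mathbb E\big[e^{-\xi^2/(2\Omega)}\mid z\big]\,\mathrm dz.$$

For all $\Omega>0$, we have $\sum_k16^ke^{-16^k/(2\Omega)}\le C'\Omega$ with an absolute constant $C'$. It follows that $\int g(z)\,\mathbb E[\Omega\mid z]\,\mathrm dz=\infty$. As $g$ is integrable, $\sup_z\mathbb E[\Omega\mid z]=\infty$.

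Lemma 4 thus applies with arbitrarily large $w$, and $\mathrm{Gap}_*(K)=0$. ∎

## D Proof of Proposition 2

**Proof.** The posterior depends on the data only through $\tilde y=x+w$, where the $w_{t,d}$ are independent with density $e^{-f}/\sqrt\pi$.

We have $f_L''(w)=\min\{e^w,L\}$ and $L\ge2$. Hence A1 and A2 hold with $(a,b,\gamma)=(0,L,1)$. Also $f_L\le f$, and convexity gives

$$\frac1{\sqrt\pi}\int(e^{-f_L}-e^{-f})\le\frac{e^{-f(\log L)}}{\sqrt\pi\,f'(\log L)}=\frac{\sqrt L\,e^{-L}}{\sqrt\pi\,(L-\frac12)}\le e^{-L}.$$

Consider the modified model whose noise density is proportional to $e^{-f_L}$, and let $\tilde\pi_T$ be its posterior. The two noise laws differ by at most $e^{-L}$ in total variation. The two joint laws of $(x,\tilde y)$ therefore differ by at most $TDe^{-L}=\varepsilon/8$, as do the two laws of the data. By the triangle inequality,

$$\mathbb E\|\tilde\pi_T-\pi_T\|_{\mathrm{TV}}\le\varepsilon/4.$$

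Under the modified model, the mean of $R(\mu)^2$, computed for $\tilde\pi_T$, is $\operatorname{tr}\Sigma\le TD\|\Sigma\|$. By Theorem 2 and Corollary 1, the mean of $\mathrm{KL}(\tilde P^n(\cdot\mid\mu)\,\|\,\tilde\pi_T)$ under that model is at most

$$\tfrac12\beta\,TD\,e^{-(n-1)/(1+\beta)}\le\varepsilon^2/2.$$

By Pinsker's and Jensen's inequalities, the corresponding mean total-variation distance is at most $\varepsilon/2$. Averaging under the true law of the data instead adds at most $\varepsilon/8$.

The total error is thus at most $\varepsilon/4+\varepsilon/2+\varepsilon/8\le\varepsilon$. ∎
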